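\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.3in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bG}{\mathbf{G}}

\title{\Large Duality for Structured Multi-Marginal Martingale\\ Optimal Transport via a Price Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem behind the method of Engström, Källblad and Karlsson for computing robust option prices. The theorem says that entropy regularised multi-marginal martingale transport on a finite grid has no duality gap, and that for irreducible marginals the dual is attained and the optimal plan has product form. Its original proof uses Strassen's theorem, the description of the polar sets of martingale transport, Slater's theorem and a minimax theorem. We replace all four by calculus and one elementary inequality: a semi-static portfolio costs no more than its largest payoff.
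\end{abstract}

\section{Introduction}

Prices of call options determine the marginal distributions of a stock price, but leave its joint distribution over time open. The robust bounds on the price of an exotic option are therefore found by optimising its expected payoff over all martingales with those marginals. This question goes back to Hobson \cite{Hobson}. It was cast as a martingale optimal transport (MOT) problem by Beiglböck, Henry-Labordère and Penkner \cite{BHP} and by Galichon, Henry-Labordère and Touzi \cite{GHT}, and De March \cite{DeMarch} treated the bi-marginal case numerically through entropic regularisation.

Engström, Källblad and Karlsson \cite{EKK} made this approach practical for a large number of marginals. They first reduce the martingale constraint to one that links adjacent dates only \cite[Theorem 3.1]{EKK}. Their central result \cite[Theorem 4.2]{EKK} then gives strong duality for the regularised problem and, under an irreducibility assumption, dual attainment and a formula for the optimal plan. Written in terms of matrix-vector products \cite[Theorem 4.5]{EKK}, it yields their algorithm. Engström and Källblad \cite{EK} have since carried these ideas over to bicausal transport.

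The proof of the duality theorem in \cite{EKK} starts on the primal side. For attainment, strictly positive one-step martingale couplings are obtained from Strassen's theorem \cite{Strassen} and the characterisation of polar sets by Beiglböck, Nutz and Touzi \cite{BNT}. These are lifted to an extended state space and glued together, so that Slater's theorem applies. The reducible case needs a minimax theorem, a second positive plan and a second application of Slater's theorem. General convex duality can shorten these steps, but it does not supply the passage from irreducibility to a positive martingale coupling, which is where the difficulty lies. Such a coupling is also the starting point of Nutz and Wiesel \cite{NW} and of Chen et al.\ \cite{CCRW}, who study two marginals that need not be discrete. For other attainment results beyond finite grids we refer to Carlier, Malamut and Sylvestre \cite{CMS} and Bifronte, Ley and Sylvestre \cite{BLS}, and for entropic transport under general linear constraints to Hiew, Nenna and Pass \cite{HNP}.

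In this article we prove the full theorem from the dual side, with no coupling constructed in advance. A dual variable is a portfolio of European options and stock positions, and a telescoping sum shows that
\begin{equation}\label{eq:intro}
\text{price of the portfolio}\;\le\;\text{largest payoff of the portfolio}.
\end{equation}
Hence the dual objective is bounded above, which is enough to produce a feasible plan and close the duality gap. For irreducible marginals, \eqref{eq:intro} is strict unless the payoff is constant, and this gives a dual maximiser. No theorem on duality, separation or martingale couplings is used.

The individual devices have precedents. The convex envelopes in the proof of \eqref{eq:intro}, and their telescoping, come from the duality theory of unregularised MOT; see \cite{BNT}, Nutz, Stebegg and Tan \cite{NST} and, for the form closest to ours, Lim \cite{Lim} (cf.\ Che, Lim and Sun \cite{CLS}). Armbruster \cite{Armbruster} combines the one-period envelope with Farkas' lemma to prove Strassen's theorem. Finding a martingale measure by optimising an exponential functional over portfolios is Rogers' approach to the fundamental theorem of asset pricing \cite{Rogers}, and De March and Henry-Labordère \cite{DMHL} use a related argument for calibration to non-degenerate call prices. Our penalisation step is modelled on the proof of Gordan's theorem in Borwein and Lewis \cite[Sections 2.1--2.2]{BL}. Our contribution is to show that on a finite grid the envelope argument and its equality case are all that the theorem of \cite{EKK} requires.

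Section~\ref{sec:problem} states the problem and the assumptions, and Section~\ref{sec:reform} brings the problem to tensor form. Section~\ref{sec:dual} contains the duality theorem and its matrix-vector version; inequality \eqref{eq:intro} is proved in the appendix. All three theorems of \cite{EKK} are proved here. The new argument is that for the duality theorem, Theorem~\ref{thm:dual}; the proofs of the other two are condensed versions of known ones.

\subsection*{Notation and conventions}

We mostly keep the notation of \cite{EKK}. Thus $[T]=\{0,\dots,T\}$, the operations $\odot$, $\oslash$ and $\exp$ act entrywise, $\langle\cdot,\cdot\rangle$ is the sum of entrywise products, and $\chi_E$ is the indicator of $E$. A vector of ones is written $\mathbf 1$, the Euclidean norm is $|\cdot|$, and $\mu(f)=\int f\,d\mu$. All functions are Borel, and $0\log 0=0\cdot\infty=e^{-\infty}=0$.

\section{Problem formulation and assumptions}\label{sec:problem}

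\subsection{Structured payoff functions}

Fix $T\ge1$, a set $\cT\subseteq[T]$, and probability measures $\mu_t$, $t\in\cT$, on $\R$ which have finite first moments and increase in convex order. A \emph{model} is a probability space carrying an integrable real process $(S_t)_{t\in[T]}$. Given real functions $h_t$, put
\begin{equation}\label{eq:X}
X_0=h_0(S_0),\qquad X_t=h_t(S_t,S_{t-1},X_{t-1}),\qquad Z_t=(S_t,X_t).
\end{equation}
For real payoff functions $\phi_t$, the MOT problem is
\begin{equation}\label{eq:mot}
\begin{aligned}
\inf_{\text{models}}\quad&\E\Big[\sum_{t=1}^T\phi_t(Z_{t-1},Z_t)\Big]\\
\text{subject to}\quad&\E[S_t\mid S_0,\dots,S_{t-1}]=S_{t-1},&&t=1,\dots,T,\\
&S_t\sim\mu_t,&&t\in\cT.
\end{aligned}
\end{equation}
As is implicit in \cite{EKK}, the expectation in the objective is computed term by term.

\subsection{Marginals on a finite grid}

The discrete problem is posed on finite sets $\cS_0,\dots,\cS_T\subset\R$. The first assumption below is the standing assumption on the grid in \cite{EKK}, and the second is the hypothesis made there for dual attainment.
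\begin{itemize}
\item[(A)] The given marginals extend to a family $(\mu_t)_{t\in[T]}$ of probability measures, increasing in convex order, such that $\mu_t$ has support $\cS_t$.
\item[(B)] The family in (A) can be chosen so that every pair $(\mu_{t-1},\mu_t)$ is irreducible.
\end{itemize}
Let $J_t$ be the open interval $(\min\cS_t,\max\cS_t)$ and let $d_t(z)=\mu_t(|\cdot-z|)-\mu_{t-1}(|\cdot-z|)\ge0$. Irreducibility, in the sense of Beiglböck and Juillet \cite[Definition A.3]{BJ}, means here that
\begin{equation}\label{eq:irr}
\cS_{t-1}\subset J_t\qquad\text{and}\qquad d_t>0\ \text{ on }J_t.
\end{equation}
In \cite{EKK} it is written as $d_t>0$ on $\cS_{t-1}\cup(\cS_t\cap J_t)$. This is the same condition, because $d_t$ vanishes outside $J_t$ and is affine between neighbouring points of $\cS_{t-1}\cup\cS_t$.

\section{Reformulation as a structured problem}\label{sec:reform}

\subsection{Reduction of the martingale constraint}

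The \emph{relaxed problem} is \eqref{eq:mot} with the martingale constraint replaced by $\E[S_t\mid Z_{t-1}]=S_{t-1}$. The following result needs no grid. Its proof is that of \cite{EKK}, except that we generate only the price, so that \eqref{eq:X} holds by construction.

\begin{theorem}[{\cite[Theorem 3.1]{EKK}}]\label{thm:markov}
Problem \eqref{eq:mot} and the relaxed problem have the same value. Every optimal model for \eqref{eq:mot} is optimal for the relaxed problem, and from every optimal model for the relaxed problem one can construct an optimal model for \eqref{eq:mot}.
\end{theorem}

\begin{proof}
Since $Z_{t-1}$ is a function of $S_0,\dots,S_{t-1}$, a model feasible for \eqref{eq:mot} is feasible for the relaxed problem. It therefore suffices to turn any relaxed model into a model feasible for \eqref{eq:mot} with the same objective value. Let $\kappa_t(z,\cdot)$ be a regular conditional law of $S_t$ given $Z_{t-1}=z$. Draw $\tilde S_0$ from the law of $S_0$ and, given the past, draw $\tilde S_t$ from $\kappa_t(\tilde Z_{t-1},\cdot)$, where $\tilde Z$ is computed from $\tilde S$ by \eqref{eq:X}.

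If $\tilde Z_{t-1}$ and $Z_{t-1}$ have the same law, then so do $(\tilde Z_{t-1},\tilde S_t)$ and $(Z_{t-1},S_t)$, and hence so do $(\tilde Z_{t-1},\tilde Z_t)$ and $(Z_{t-1},Z_t)$. By induction this holds for every $t$, so the marginals and the objective are unchanged. Finally, $\E[\tilde S_t\mid\tilde S_0,\dots,\tilde S_{t-1}]$ is the mean of $\kappa_t(\tilde Z_{t-1},\cdot)$, which equals $\tilde S_{t-1}$ almost surely by the relaxed constraint.
\end{proof}

\subsection{Formulation in terms of tensors}

Let $\cX_t$ be finite sets with $h_0(\cS_0)\subseteq\cX_0$ and $h_t(\cS_t\times\cS_{t-1}\times\cX_{t-1})\subseteq\cX_t$, and put $\cZ_t=\cS_t\times\cX_t$. A tensor is a function of the trajectory $(i_0,\dots,i_T)\in\cZ_0\times\dots\times\cZ_T$. The projections $P_t$ and $P_{t,t+1}$ sum a tensor over all indices except those shown, $P^{\cS}$ sums a vector on $\cZ_t$ over its $\cX_t$-component, and $P_t^{\cS}=P^{\cS}\circ P_t$. The vector of masses of $\mu_t$ is denoted by $m_t$.

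For $i=(s,x)\in\cZ_{t-1}$ and $j=(s',x')\in\cZ_t$, let $\Delta_t(i,j)=s'-s$. Let $C_t(i,j)=\phi_t(i,j)$ if $x'=h_t(s',s,x)$ and, in the case $t=1$, also $x=h_0(s)$; otherwise let $C_t(i,j)=\infty$. The cost $\bC(i_0,\dots,i_T)=\sum_{t=1}^TC_t(i_{t-1},i_t)$ is finite exactly on the trajectories that obey \eqref{eq:X}, which we call \emph{admissible}. For $\varepsilon>0$, the entropy regularised version of the relaxed problem on the grid is
\begin{equation}\label{eq:primal}
\begin{aligned}
\min_{\bQ\ge0}\quad&F(\bQ):=\langle\bC,\bQ\rangle+\varepsilon\sum(\bQ\log\bQ-\bQ)\\
\text{subject to}\quad&P_t^{\cS}(\bQ)=m_t,&&t\in\cT,\\
&\big(P_{t,t+1}(\bQ)\odot\Delta_{t+1}\big)\mathbf 1=0,&&t\in[T-1],
\end{aligned}
\end{equation}
where the sum runs over all trajectories.

\section{Solving the regularised problem via duality}\label{sec:dual}

\subsection{Strong duality and dual attainment}

The dual variable $\theta=(\lambda,\gamma)$ consists of vectors $\lambda_t\in\R^{\cS_t}$, $t\in\cT$, and $\gamma_t\in\R^{\cZ_t}$, $t\in[T-1]$. We set $\lambda_t=0$ for $t\notin\cT$ and define
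\[
u_t=e^{\lambda_t/\varepsilon},\qquad \bar u_t(s,x)=u_t(s),\qquad K_t=e^{-C_t/\varepsilon},\qquad G_t(i,j)=e^{\gamma_{t-1}(i)\Delta_t(i,j)/\varepsilon}.
\]
Let $\bK$, $\bU^\lambda$ and $\bG^\gamma$ be the tensors with entries $\prod_tK_t(i_{t-1},i_t)$, $\prod_t\bar u_t(i_t)$ and $\prod_tG_t(i_{t-1},i_t)$, and let $\bU^\lambda_{-t}$ be $\bU^\lambda$ with the factor $\bar u_t$ left out. Finally, put
\[
\bQ^\theta=\bK\odot\bU^\lambda\odot\bG^\gamma,\qquad
\varphi(\theta)=\sum_{t\in\cT}\lambda_t^\top m_t-\varepsilon\langle\bK,\bU^\lambda\odot\bG^\gamma\rangle .
\]

\begin{theorem}[{\cite[Theorem 4.2]{EKK}}]\label{thm:dual}
Assume \textup{(A)}.
\begin{itemize}
\item[\textup{(i)}] Problem \eqref{eq:primal} has a minimiser, and its value is finite and equal to $\sup_\theta\varphi(\theta)$.
\item[\textup{(ii)}] If \textup{(B)} holds, the supremum is attained. The maximisers are the solutions of
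\begin{subequations}\label{eq:opt}
\begin{align}
&u_t=m_t\oslash P_t^{\cS}(\bK\odot\bU^\lambda_{-t}\odot\bG^\gamma),&&t\in\cT,\label{eq:opta}\\
&\big(P_{t,t+1}(\bQ^\theta)\odot\Delta_{t+1}\big)\mathbf 1=0,&&t\in[T-1].\label{eq:optb}
\end{align}
\end{subequations}
For every maximiser $\theta$, the tensor $\bQ^\theta$ is the unique minimiser of \eqref{eq:primal}, and it is strictly positive on every admissible trajectory.
\end{itemize}
\end{theorem}

Admissible trajectories correspond one-to-one to price paths in $\Omega=\cS_0\times\dots\times\cS_T$. The tensors $\bQ^\theta$, and all tensors $\bQ\ge0$ with $F(\bQ)<\infty$, vanish on the other trajectories. We may thus regard them as vectors in $\R^\Omega$, and $S_t$, $Z_t$ and $\bC$ as finite-valued functions on $\Omega$. The constraints in \eqref{eq:primal} then form a linear system $A\bQ=b$. Its rows are $\chi_{\{S_t=s\}}$, with right-hand side $m_t(s)$, and $\chi_{\{Z_t=i\}}(S_{t+1}-S_t)$, with right-hand side $0$. Consequently
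\[
H_\theta:=A^\top\theta=\sum_{t=0}^T\lambda_t(S_t)+\sum_{t=0}^{T-1}\gamma_t(Z_t)(S_{t+1}-S_t)
\qquad\text{and}\qquad b^\top\theta=\sum_{t=0}^T\mu_t(\lambda_t)
\]
are the payoff and the price of a semi-static portfolio, and
\begin{equation}\label{eq:matrix}
\bQ^\theta=e^{(H_\theta-\bC)/\varepsilon},\qquad
\varphi(\theta)=b^\top\theta-\varepsilon\sum_\Omega\bQ^\theta,\qquad
\nabla\varphi(\theta)=b-A\bQ^\theta .
\end{equation}
Assumptions (A) and (B) enter only through the next lemma, which is proved in the appendix. Maxima are taken over $\Omega$.

\begin{lemma}\label{lem:price}
Under \textup{(A)}, $b^\top\theta\le\max H_\theta$ for every $\theta$. Under \textup{(B)}, equality implies that $H_\theta$ is constant.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
We use two estimates. For $q\ge0$ and $y\in\R$ we have $q\log q-q\ge qy-e^y$, with equality exactly when $q=e^y$. Taking $q=\bQ$ and $y=(H_\theta-\bC)/\varepsilon$ and summing over $\Omega$ gives, for all $\bQ\ge0$,
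\begin{equation}\label{eq:gap}
F(\bQ)\ge\varphi(\theta)+\theta^\top(A\bQ-b),\quad\text{with equality if and only if }\bQ=\bQ^\theta.
\end{equation}
Next, let $\beta$ be an upper bound for the function $x\mapsto x+|x|-\varepsilon e^{(x-\max\bC)/\varepsilon}$ on $\R$. Keeping, in the sum in \eqref{eq:matrix}, only a path on which $H_\theta$ is largest, we get
\begin{equation}\label{eq:bound}
\varphi(\theta)\le\beta-\rho(\theta),\qquad\text{where }\ \rho(\theta):=\big(\max H_\theta-b^\top\theta\big)+|\max H_\theta| .
\end{equation}
By Lemma~\ref{lem:price}, $\rho\ge0$, so $v:=\sup\varphi$ is finite.

(i) By \eqref{eq:gap}, every feasible $\bQ$ has $F(\bQ)\ge v$. For $k\ge1$, let $\theta_k$ maximise $\varphi(\theta)-|\theta|^2/(2k)$; it exists since $\varphi$ is continuous and bounded above. Comparison with $\theta=0$ gives $|\theta_k|^2\le2k(v-\varphi(0))$. The first-order condition and the equality case of \eqref{eq:gap} now yield
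\[
b-A\bQ^{\theta_k}=\theta_k/k\longrightarrow0,\qquad F(\bQ^{\theta_k})=\varphi(\theta_k)-|\theta_k|^2/k\le v .
\]
The function $F$ is continuous on $[0,\infty)^\Omega$ and tends to infinity with $|\bQ|$. Hence a subsequence of $\bQ^{\theta_k}$ converges, and its limit is feasible and has $F\le v$.

(ii) If $H_\eta=0$, the lemma applied to $\pm\eta$ gives $b^\top\eta=0$, so $\varphi(\theta+\eta)=\varphi(\theta)$. It is therefore enough to maximise $\varphi$ over the orthogonal complement $L$ of $\{\eta:H_\eta=0\}$. If $\rho(\theta)=0$, then $H_\theta$ is constant by the lemma and has maximum $0$, so $H_\theta=0$. Thus $\rho$ is strictly positive on the unit sphere of $L$. Being continuous and positively homogeneous, it satisfies $\rho(\theta)\ge\delta|\theta|$ on $L$ for some $\delta>0$. By \eqref{eq:bound}, $\varphi$ attains its supremum.

Since $\varphi$ is concave, $\theta$ is a maximiser if and only if $\nabla\varphi(\theta)=0$, that is, if and only if $\bQ^\theta$ is feasible. This is \eqref{eq:opt}, because $P_t^{\cS}(\bQ^\theta)=u_t\odot P_t^{\cS}(\bK\odot\bU^\lambda_{-t}\odot\bG^\gamma)$, and the last factor is strictly positive as every grid point lies on a path in $\Omega$. For such a $\theta$, \eqref{eq:gap} shows that every feasible $\bQ\neq\bQ^\theta$ has $F(\bQ)>\varphi(\theta)=F(\bQ^\theta)$. Positivity of $\bQ^\theta$ is read off from \eqref{eq:matrix}.
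\end{proof}

\begin{remark}
Feasibility of \eqref{eq:primal} was proved, not assumed. For $T=1$ and $\cT=\{0,1\}$, the argument thus contains Strassen's theorem for finitely supported measures on the line.
\end{remark}

\begin{remark}
If $\cT\ne\emptyset$ and each of $\cS_1,\dots,\cS_T$ has at least two points, then (B) is also necessary for attainment (cf.\ \cite[Remark 2.2]{NW}). Indeed, at a maximiser, $\bQ^\theta$ is a feasible probability measure charging every path. Under it, the law of $S_t$ given $S_{t-1}=s$ has mean $s$ and charges both endpoints of $J_t$. Hence $s\in J_t$, and Jensen's inequality for $|\cdot-z|$ is strict when $z\in J_t$. The marginals of $\bQ^\theta$ therefore satisfy \eqref{eq:irr}.
\end{remark}

\subsection{The optimality conditions in matrix-vector form}

The projections in \eqref{eq:opt} are evaluated by the usual forward and backward summation along a chain, as in Elvander et al.\ \cite{EHJK} and in \cite{EKK}. Put $M_t=K_t\odot G_t$ and define
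\[
\hat\psi_0=\mathbf 1,\quad\hat\psi_t=M_t^\top(\hat\psi_{t-1}\odot\bar u_{t-1}),\qquad\quad
\psi_T=\mathbf 1,\quad\psi_{t-1}=M_t(\psi_t\odot\bar u_t),
\]
for $t=1,\dots,T$. Since $\bar u_t=\mathbf 1$ for $t\notin\cT$, the second equation below covers the four cases listed in \cite{EKK}.

\begin{theorem}[{\cite[Theorem 4.5]{EKK}}]\label{thm:formulas}
Under \textup{(A)} and \textup{(B)}, $\theta$ maximises $\varphi$ if and only if
\begin{align*}
&u_t=m_t\oslash P^{\cS}(\hat\psi_t\odot\psi_t),&&t\in\cT,\\
&\hat\psi_t\odot\bar u_t\odot\big[(M_{t+1}\odot\Delta_{t+1})(\psi_{t+1}\odot\bar u_{t+1})\big]=0,&&t\in[T-1].
\end{align*}
\end{theorem}

\begin{proof}
We have
\[
\bQ^\theta(i_0,\dots,i_T)=\bar u_0(i_0)\,M_1(i_0,i_1)\,\bar u_1(i_1)\cdots M_T(i_{T-1},i_T)\,\bar u_T(i_T).
\]
By induction, the product of the factors to the left of $\bar u_t(i_t)$, summed over $i_0,\dots,i_{t-1}$, is $\hat\psi_t(i_t)$. Likewise the product of those to its right, summed over $i_{t+1},\dots,i_T$, is $\psi_t(i_t)$. Hence $P_t(\bK\odot\bU^\lambda_{-t}\odot\bG^\gamma)=\hat\psi_t\odot\psi_t$ and
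\[
P_{t,t+1}(\bQ^\theta)(i,j)=\hat\psi_t(i)\,\bar u_t(i)\,M_{t+1}(i,j)\,\bar u_{t+1}(j)\,\psi_{t+1}(j).
\]
Substituting these in \eqref{eq:opt} gives the claim.
\end{proof}

\section{Summary}

Both halves of the duality theorem of \cite{EKK} follow from the bound \eqref{eq:bound}. Convex order makes $\rho$ non-negative, which gives feasibility and strong duality. Irreducibility makes $\rho$ vanish only at portfolios with zero payoff, which gives attainment. The strictly positive plan from which the original proof starts is obtained at the end, as the optimiser. The argument uses the finiteness of the grid, which is part of the theorem, and we make no claim about the regularised problem for general marginals.

\appendix
\section*{Appendix: Proof of the price inequality}

\begin{proof}[Proof of Lemma~\ref{lem:price}]
Let
\[
W_t=\sum_{r\le t}\lambda_r(S_r)+\sum_{r<t}\gamma_r(Z_r)(S_{r+1}-S_r)
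\]
be the payoff accumulated by time $t$. It depends only on $S_0,\dots,S_t$, and $W_T=H_\theta$. Put $\gamma_T=0$, $f_0=0$ and
\[
f_{t+1}(y)=\max_\Omega\big\{W_t+\gamma_t(Z_t)(y-S_t)\big\},\qquad y\in\R,\quad t\in[T].
\]
Each $f_t$ is a maximum of finitely many affine functions, hence convex, and $f_{T+1}$ is the constant $\max H_\theta$. For $t\in[T]$ and $s\in\cS_t$,
\begin{equation}\label{eq:env}
f_t(s)+\lambda_t(s)=\max_{\{S_t=s\}}W_t\le f_{t+1}(s).
\end{equation}
The equality holds because $\Omega$ is a product, so that fixing $S_t$ leaves $S_0,\dots,S_{t-1}$ free. The inequality follows by restricting the maximum that defines $f_{t+1}(s)$ to $\{S_t=s\}$. Integrating \eqref{eq:env} against $\mu_t$, summing over $t$ and using the convex order, we obtain
\begin{equation}\label{eq:tele}
b^\top\theta\le\sum_{t=0}^T\mu_t(f_{t+1}-f_t)
=\max H_\theta-\sum_{t=1}^T\big(\mu_t(f_t)-\mu_{t-1}(f_t)\big)\le\max H_\theta .
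\end{equation}

Now let the marginals be as in (B), and suppose that $b^\top\theta=\max H_\theta$. Since $\mu_t$ charges every point of $\cS_t$, equality in the first step of \eqref{eq:tele} gives $\lambda_t=f_{t+1}-f_t$ on $\cS_t$. Equality in the last step gives $\mu_t(f_t)=\mu_{t-1}(f_t)$ for $t=1,\dots,T$. The function $f_t$ is an affine function plus a finite sum $\sum_z w_z|\cdot-z|$ over its kinks, with $w_z>0$, so this says that $\sum_zw_zd_t(z)=0$. By \eqref{eq:irr}, no kink lies in $J_t$. Thus $f_t$ is affine, with slope $a_t$ say, on the closure of $J_t$, which contains $\cS_{t-1}\cup\cS_t$. Substituting $\lambda_t=f_{t+1}-f_t$ in $H_\theta$ gives
\[
0\ge H_\theta-\max H_\theta=\sum_{t=1}^T\xi_t\,(S_t-S_{t-1}),\qquad\xi_t:=\gamma_{t-1}(Z_{t-1})-a_t ,
\]
where $\xi_t$ depends only on $S_0,\dots,S_{t-1}$.

Suppose that some $\xi_t$ is not identically zero. Take the first such $t$, and choose $S_0,\dots,S_{t-1}$ with $\xi_t\neq0$. For $r=t,\dots,T$ in turn, choose $S_r=\max\cS_r$ if $\xi_r\ge0$ and $S_r=\min\cS_r$ otherwise. Since $\cS_{r-1}\subset J_r$, every term of the sum is non-negative along this path, and the term with index $t$ is strictly positive. This is a contradiction. Hence all $\xi_t$ vanish, and $H_\theta$ is constant.
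\end{proof}

\end{document}
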